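# Bootstrap Estimate of Kullback-Leibler Information for Non-regular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shibata proved that five bootstrap corrections to the log maximum likelihood are asymptotically equivalent to each other and to TIC when the model is smooth, identifiable and of fixed dimension. For the nonparametric bootstrap we replace these conditions by bounds on the log likelihood ratios and on a covering number. For every data set, and up to an explicit error, the five corrections are determined by the value and the slope of one convex function, and each agrees with a half-sample cross-validation correction.

When the observations are i.i.d. and the error is negligible, Efron's correction therefore estimates the bias for $n/2$ observations. If, in addition, the expected log likelihood ratio varies regularly with index $\alpha<1$, the corrections are asymptotically unbiased if and only if $\alpha=0$. In an example with one CART split they recover about 79, 71 or 88 percent of the bias. For sub-Gaussian models with an expansion in quadratic mean, equivalence with the TIC constant holds in $L^1$, up to $o(p)$, when the dimension satisfies $p\log^7n=o(n)$.

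Key Words and Phrases: Kullback-Leibler Information, Information Criterion, Bootstrap, Cross-validation, Non-regular Model

## 1 Introduction

An information criterion ranks models by an estimate of the Kullback-Leibler information between the true and the fitted distribution. Let $\mathbf y=(y_1,\dots,y_n)$ be independent observations from $G$, with any covariates included in $y_i$. Let $f(\mathbf y,\theta)=\prod_i f(y_i,\theta)$, $\theta\in\Theta$, be a model with maximum likelihood estimate $\hat\theta$. The information is small when
$$T=n\int\log f(x,\hat\theta)\,dG(x)$$
is large. On average, the log maximum likelihood exceeds $T$ by
$$b(n)=\mathrm E\{\log f(\mathbf y,\hat\theta)-T\}.\tag{1.1}$$
AIC subtracts the dimension $p$. TIC subtracts an estimate of $Q=\mathrm{tr}(IJ^{-1})$, where $I$ is the covariance of the score and $J$ is the Hessian of the information, both at the pseudo true parameter.

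Shibata (1995, 1997) compared five bootstrap corrections. Let $\theta^*$ be fitted to a nonparametric bootstrap sample $\mathbf y^*$, and put
$$U=\mathrm E_*\log\frac{f(\mathbf y^*,\theta^*)}{f(\mathbf y^*,\hat\theta)},\qquad V=\mathrm E_*\log\frac{f(\mathbf y,\hat\theta)}{f(\mathbf y,\theta^*)}.$$
His corrections are then
$$B_1=-(U+V),\qquad B_2=B_4=-2V,\qquad B_3=B_5=-2U.\tag{1.2}$$
The first is due to Efron (1983) and underlies the EIC of Ishiguro, Sakamoto and Kitagawa (1997). The second is due to Cavanaugh and Shumway (1997). Shibata's Theorem 1 shows that $U$ and $V$ are asymptotically equal, and his Theorem 2 gives their common limit $Q/2$. He assumes a fixed dimension, identifiability, three derivatives and a positive definite Hessian. This excludes models such as CART, which he names as a reason for using the bootstrap.

The later results known to us also rely on a smooth or linear structure. Konishi and Kitagawa (1996) treat smooth statistical functionals. Arlot (2009) compares exchangeable resampling penalties for regression histograms on fixed partitions, and Lerasle (2012) does so for least squares density estimation on linear spaces. Spokoiny and Zhilova (2015) justify a bootstrap of smooth likelihood ratios when $p^3/n$ is small. Park and Lee (2026) show that the correction can be inconsistent in Gaussian logistic regression with $p$ proportional to $n$.

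In this paper we determine what the five corrections are when no expansion in $\theta$ exists. Theorem 1 expresses $U$ and $V$ through one convex function, and Theorem 2 identifies the non-bootstrap criterion which takes the place of TIC. As a special case, let $n$ be even and let the log likelihood ratios of single observations be bounded by $D\ge1$. Suppose that their vector takes at most $e^H$ values on the data, with $H\ge\log(nD)$. If $B_j^\circ$ is the half-sample counterpart of $B_j$, then for every data set and every small $\delta>0$,
$$|B_j-B_j^\circ|\le C\delta|B_1^\circ|+CDH^3/\delta^3,\tag{1.3}$$
where $C$ is an absolute constant. Moreover $\mathrm EB_1^\circ=-b(n/2)$ exactly. No condition on $G$ is involved. Theorem 3 gives the limiting bias of each correction when the error is negligible and the expected log likelihood ratio varies regularly. We treat nonparametric resampling and exact maximizers only.

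Several ideas come from earlier work. Efron (1983) related the bootstrap to half samples through second order expansions, and Buja and Stuetzle (2006) matched resample sizes with and without replacement for U-statistics. Huang (2026) estimates optimism on subsamples and then adjusts for their size. Lindeberg's method for a smoothed maximum is used by Chatterjee (2005), and Chernozhukov, Chetverikov and Kato (2016) give additive Gaussian couplings for bootstrap suprema. We bound the third derivative by the second, as in Bach (2010), which makes the comparison multiplicative and avoids margin conditions. Since $V$ depends on the location of the maximum, we also need to control the slope of the expected maximum.

## 2 Correction by Bootstrapping without Expansion

Let $n\ge3$ and let $\Theta$ be any set. We assume that the likelihood of each sample and resample has a maximizer, chosen by a fixed measurable rule. When expectations over $\mathbf y$ are taken, we assume that the quantities involved are measurable and that the log likelihoods are integrable. Unless stated otherwise, $c$ and $C$ are small and large positive absolute constants which may change from line to line. The Euclidean norm is $\|\cdot\|$.

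We describe resampling by weights $W=(W_1,\dots,W_n)$ with sum $n$, and by a noise level $s$.

- *Bootstrap of size $m$.* $W_i$ is $n/m$ times the number of appearances of $i$ in $m$ draws with replacement, and $s^2=n/m$.
- *Subsampling of size $k$.* $W_i=(n/k)1\{i\in S\}$ for a uniform random subset $S$ of size $k$, and $s^2=(n-k)/k$.

We always assume $0<s\le2$. Let $\theta^*$ maximize $\sum_iW_i\log f(y_i,\theta)$, and write
$$a_i(\theta)=\log\frac{f(y_i,\theta)}{f(y_i,\hat\theta)},\qquad d(\theta)=-\sum_ia_i(\theta)\ge0.$$
Put $U=\mathrm E_*\,W\cdot a(\theta^*)\ge0$ and $V=\mathrm E_*\,d(\theta^*)\ge0$. With the normalization of Arlot (2009), the corrections are
$$B_1=-\frac{U+V}{s^2},\qquad B_2=B_4=-\frac{2V}{s^2},\qquad B_3=B_5=-\frac{2U}{s^2}.$$
For the bootstrap with $m=n$ this is (1.2). When both schemes occur together, the subsampling quantities are written $U^\circ,V^\circ,B_j^\circ$.

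Until Theorem 2 the data are fixed and arbitrary.

**Assumption 1**

There are numbers $H\ge L\ge\log n$, possibly depending on the data, with the following properties.

(i) $|a_i(\theta)|\le e^L$ for all $i$ and $\theta$.

(ii) There is a set $\{\theta_j\}\subset\Theta$ of at most $e^H$ points, containing $\hat\theta$, such that every $\theta$ satisfies $\sum_i|a_i(\theta)-a_i(\theta_j)|\le1/n$ for some $j$.

A condition like (i) is needed to keep the bootstrap expectations finite. In the unrestricted Gaussian location-scale model, for instance, the resampled variance vanishes with positive probability.

Let $g$ be a standard normal vector, and let $\tilde g$ be $g$ with its coordinate mean subtracted. The quadratic form of the regular theory will be replaced by
$$\varphi(s)=\mathrm E_*\sup_\theta\{s\tilde g\cdot a(\theta)-d(\theta)\},\qquad\psi(s)=s\varphi'(s),$$
where $\varphi'$ is the right derivative. The function $\varphi$ is convex and nonnegative, with $\varphi(0)=0$. Hence $\varphi$ and $\psi$ are nondecreasing. Errors will be measured by
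$$\Delta(\epsilon)=\frac Ln+\inf_{D>0}\Big[\frac{DH}\epsilon+\sup_\theta\big\{L\sqrt H\,\|(|a(\theta)|-D)_+\|-\epsilon d(\theta)\big\}\Big],\tag{2.1}$$
where absolute values and positive parts are taken coordinatewise. The supremum is nonnegative, as $\theta=\hat\theta$ shows. In particular,
$$\Delta(\epsilon)\le L/n+DH/\epsilon\quad\text{if all }|a_i(\theta)|\le D.\tag{2.2}$$

We begin with independent weights.

**Lemma 1**

Let $v_j\in[-2D,2D]^n$ and $d_j\in\mathbb R$ for at most $e^H$ indices $j$, and put $F(\xi)=\mathrm E\max_j(\xi\cdot v_j-d_j)$. Suppose that the $\xi_i$ are independent, with mean zero, variance $\sigma^2\le C_0$ and $\mathrm E|\xi_i|^3e^{|\xi_i|}\le C_0\sigma^2$. Then for $0<\epsilon\le c$,
$$F(e^{-C\epsilon}\sigma g)-CDH/\epsilon\le F(\xi)\le F(e^{C\epsilon}\sigma g)+CDH/\epsilon,$$
where $c$ and $C$ depend only on $C_0$.

**Proof**

Put $\beta=\epsilon/(4D)$ and replace the maximum by $\beta^{-1}\log\sum_j\exp\{\beta(\xi\cdot v_j-d_j)\}$. This increases it by at most $H/\beta$.

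Let $\lambda(x)$ be the smoothed maximum as a function of its $i$th coordinate. Under probabilities proportional to the exponentials, $\lambda''/\beta$ is the variance of $v_{ji}$ and $\lambda'''/\beta^2$ is its third central moment. Thus $|\lambda'''|\le\epsilon\lambda''$, and $\lambda''(x)$ lies between $e^{-\epsilon|x|}\lambda''(0)$ and $e^{\epsilon|x|}\lambda''(0)$. Taylor's formula gives
$$\big|\mathrm E\lambda(\xi_i)-\lambda(0)-\tfrac12\sigma^2\lambda''(0)\big|\le\tfrac12\epsilon\lambda''(0)\,\mathrm E|\xi_i|^3e^{|\xi_i|}\le\tfrac12C_0\epsilon\sigma^2\lambda''(0).$$
The corresponding bound, with another constant, holds for a normal variable of standard deviation at most $2\sigma$. Since $\lambda''(0)\ge0$, for large $C$ and small $\epsilon$ we get
$$\mathrm E\lambda(e^{-C\epsilon}\sigma g_i)\le\mathrm E\lambda(\xi_i)\le\mathrm E\lambda(e^{C\epsilon}\sigma g_i).$$
This holds for all values of the other coordinates, so we can replace the coordinates one at a time. ∎

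For either resampling scheme define
$$\varphi_W(t)=\mathrm E_*\sup_\theta\{t(W-1)\cdot a(\theta)-d(\theta)\}.$$

**Lemma 2**

Under Assumption 1, for $1/2\le t\le2$ and $0<\epsilon\le c$,
$$\varphi(e^{-C\epsilon}ts)-C\Delta(\epsilon)\le\varphi_W(t)\le\varphi(e^{C\epsilon}ts)+C\Delta(\epsilon).$$

**Proof**

Fix $D>0$ and let $R$ be the supremum in (2.1). Split $a(\theta_j)$ into its truncation to $[-D,D]^n$ and a remainder $e_j$. Let $v_j$ be the truncation with its coordinate mean subtracted. Put $d_j=d(\theta_j)$ and define $F$ as in Lemma 1. Adding a constant to all coordinates of $\xi$ does not change $F(\xi)$. If the coordinates have equal means, $F(t\xi)$ is nondecreasing in $t\ge0$ by Jensen's inequality.

*Step 1: truncation.* Let $\xi$ be $t(W-1)$ or $ts\tilde g$, with $0<t\le4$. It is exchangeable, has sum zero, and satisfies $\mathrm E_*e^{|\xi_1|}\le C$. Therefore $M=\max_i|\xi_i|$ satisfies $\mathrm P_*(M>10L)\le Ce^{-9L}$ and $\mathrm E_*M^2\le CL^2$.

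Given its order statistics, $\xi$ is a random permutation of fixed numbers. Such a vector is negatively associated (Joag-Dev and Proschan (1983)). In particular, the expectation of a product of positive increasing functions of separate coordinates is at most the product of the expectations, and likewise for decreasing functions. Apply this and Hoeffding's lemma to the positive and negative parts of $e_j$, and combine the two by the Cauchy-Schwarz inequality. Conditionally,
$$\mathrm E_*\exp(x\,\xi\cdot e_j)\le\exp(x^2M^2\|e_j\|^2),\qquad x\in\mathbb R.$$
A union bound shows that, outside an event of probability $Ce^{-9L}$,
$$|\xi\cdot e_j|\le CL\sqrt H\|e_j\|\le C(\epsilon d_j+R)\quad\text{for all }j.$$
We always have $|\xi\cdot e_j|\le ne^LM$. By the Cauchy-Schwarz inequality, the exceptional event contributes at most $C/n$ in expectation. Restricting $\theta$ to $\{\theta_j\}$ costs at most $\mathrm E_*(1+M)/n\le CL/n$.

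Write $\Gamma(\xi)=\mathrm E_*\sup_\theta\{\xi\cdot a(\theta)-d(\theta)\}$. The last display changes the coefficient of $d_j$ from $1$ to $1-C\epsilon$. We factor this coefficient out of the maxima, which are nonnegative because $\hat\theta\in\{\theta_j\}$. This gives
$$\Gamma(\xi)\le F(e^{C\epsilon}\xi)+C(R+L/n),\qquad F(\xi)\le\Gamma(e^{C\epsilon}\xi)+C(R+L/n).\tag{2.3}$$

It remains to prove, for $0<t\le4$,
$$F(e^{-C\epsilon}tsg)-CDH/\epsilon\le F(t(W-1))\le F(e^{C\epsilon}tsg)+CDH/\epsilon.\tag{2.4}$$
We do so by randomizing the resample size. If $N$ is Poisson or binomial with mean at most $2r$, then $\mathrm Ee^{x(N-\mathrm EN)}\le e^{2rx^2}$ for $|x|\le1$. Taking $x=\pm\epsilon/2$ yields
$$\mathrm E(|N-\mathrm EN|-\epsilon r)_+\le2/\epsilon.\tag{2.5}$$

*Step 2: bootstrap.* Let $Z_l$ be the vector of counts after $l$ draws, so that $F(t(W-1))=F(ts^2Z_m)$. Each $Z_l\cdot v_j$ is a martingale with increments bounded by $2D$. Hence $F(ts^2Z_l)$ is nondecreasing in $l$, with increments at most $CD$. Let $N_\pm$ be Poisson with means $(1\pm\epsilon)m$, independent of the draws. By (2.5),
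$$F(ts^2Z_{N_-})-CD/\epsilon\le F(ts^2Z_m)\le F(ts^2Z_{N_+})+CD/\epsilon.$$
The coordinates of $ts^2Z_{N_\pm}$ are independent, with variance $(1\pm\epsilon)t^2s^2$. Standardized Poisson variables with mean at least $1/8$ have uniformly bounded exponential moments of each fixed order. Lemma 1 therefore applies after centering, and gives (2.4).

*Step 3: subsampling.* Put $r=n-k\le4k$. Let $Z_l$ be minus the indicator vector of the first $l$ elements of a random permutation, so that $F(t(W-1))=F(tnZ_r/k)$. Each $Z_l\cdot v_j/(n-l)$, $l<n$, is a martingale. Hence for $r\le l\le(1+2\epsilon)r$,
$$F(tnZ_r/k)\le F(tnZ_l/(n-l))\le F(e^{C\epsilon}tnZ_l/k).$$
For $(1-2\epsilon)r\le l\le r$ the reverse inequalities hold, with $e^{-C\epsilon}$.

Let $N_\pm$ be binomial with parameters $n$ and $(1\pm\epsilon)r/n$, independent of the permutation. By (2.5), the expected distance from $N_\pm$ to the corresponding range of integers $l$ is at most $1+2/\epsilon$. Therefore
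$$F(e^{-C\epsilon}tnZ_{N_-}/k)-CD/\epsilon\le F(t(W-1))\le F(e^{C\epsilon}tnZ_{N_+}/k)+CD/\epsilon.$$
The coordinates of $nZ_{N_\pm}/k$ are independent and bounded by $5$, with variance $(1\pm\epsilon)(1\mp\epsilon s^2)s^2$. Lemma 1 again gives (2.4).

Finally, combine (2.3) with (2.4) and take the infimum over $D$. ∎

Closeness of two convex functions does not imply closeness of their slopes near a kink. The next lemma shows that $\varphi$ has no sharp kink.

**Lemma 3**

Under Assumption 1, for $0<s\le2$ and $0<\eta\le1/H$,
$$\psi(e^\eta s)\le(1+CH\eta)\,\psi(e^{-\eta}s)+\frac{CL}{n\eta}.$$

**Proof**

Put $X_j=\tilde g\cdot a(\theta_j)$, $\beta=nH$ and
$$\chi(t)=\beta^{-1}\mathrm E_*\log\sum_j\exp\{\beta(tX_j-d(\theta_j))\}.$$
Then $\chi$ is convex, and $|\chi-\varphi|\le CL/n$ on $[0,15]$. Let $\sigma_{jl}^2=\mathrm{Var}_*(X_j-X_l)\le4ne^{2L}$. Let $\langle\cdot\rangle$ denote the average over two independent indices $j,l$, drawn with probabilities proportional to the exponentials. Differentiation, with Gaussian integration by parts for the first formula, gives
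$$\chi'(t)=\tfrac12t\beta\,\mathrm E_*\langle\sigma_{jl}^2\rangle,\qquad\chi''(t)=\tfrac12\beta\,\mathrm E_*\langle(X_j-X_l)^2\rangle.$$
For each of the at most $e^{2H}$ pairs,
$$\mathrm E_*\{(X_j-X_l)^2-32H\sigma_{jl}^2\}_+\le C\sigma_{jl}^2e^{-8H}.$$
Since $H\ge L\ge\log n$, it follows that $\chi''(t)\le32H\chi'(t)/t+C/n$. Integration gives
$$\chi'(e^{2\eta}s)\le e^{128H\eta}\{\chi'(e^{-2\eta}s)+C/n\}.$$
Comparing the secants of $\varphi$ and $\chi$ on $[e^\eta s,e^{2\eta}s]$ and on $[e^{-2\eta}s,e^{-\eta}s]$, we also have
$$\varphi'(e^\eta s)\le\chi'(e^{2\eta}s)+\frac{CL}{n\eta s},\qquad\chi'(e^{-2\eta}s)\le\varphi'(e^{-\eta}s)+\frac{CL}{n\eta s}.$$
Combine these three inequalities and multiply by $e^\eta s$. ∎

**Theorem 1**

Under Assumption 1, the following hold for the bootstrap and for subsampling, with $0<s\le2$.

(i) For $0<\epsilon\le c$,
$$\varphi(e^{-C\epsilon}s)-C\Delta(\epsilon)\le U\le\varphi(e^{C\epsilon}s)+C\Delta(\epsilon).$$

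(ii) For $0<\epsilon\le\eta\le c$,
$$\Big(1-\frac{C\epsilon}\eta\Big)\psi(e^{-C\eta}s)-\frac{C\Delta(\epsilon)}\eta\le U+V\le\Big(1+\frac{C\epsilon}\eta\Big)\psi(e^{C\eta}s)+\frac{C\Delta(\epsilon)}\eta.$$

(iii) For $0<\delta\le c$, with $R_\delta=(H/\delta)\,\Delta(\delta^2/H)$,
$$|U-\varphi(s)|+|U+V-\psi(s)|\le C\delta\psi(s)+CR_\delta.$$

**Proof**

Since $U=\varphi_W(1)$, part (i) is Lemma 2.

We have $U+V=\mathrm E_*(W-1)\cdot a(\theta^*)$. Substituting $\theta^*$ in the definition of $\varphi_W(t)$ gives $\varphi_W(t)\ge U+(t-1)(U+V)$, however ties are broken. Hence
$$\frac{\varphi_W(1)-\varphi_W(1-\eta)}\eta\le U+V\le\frac{\varphi_W(1+\eta)-\varphi_W(1)}\eta.$$
By Lemma 2 and convexity, the right side is at most
$$\frac{e^{C\epsilon}(1+\eta)-e^{-C\epsilon}}\eta\;s\varphi'\big(e^{C\epsilon}(1+\eta)s\big)+\frac{2C\Delta(\epsilon)}\eta.$$
Similarly, the left side is at least
$$\frac{e^{-C\epsilon}-e^{C\epsilon}(1-\eta)}\eta\;s\varphi'\big((1-\eta)s\big)-\frac{2C\Delta(\epsilon)}\eta$$
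when the first fraction is nonnegative. When it is negative, this expression is still a lower bound for $U+V\ge0$. Enlarging $C$ gives (ii).

For (iii), take $\eta=\delta/H$ and $\epsilon=\delta^2/H$. Lemma 3 gives
$$\psi(e^{C\eta}s)-\psi(e^{-C\eta}s)\le C'\delta\psi(s)+C'R_\delta.$$
Now use (ii) for $U+V$. For $U$, use (i) and $\varphi(e^{C\epsilon}s)-\varphi(e^{-C\epsilon}s)\le2C\epsilon\,\psi(e^{C\epsilon}s)$. ∎

For $m=n$ we have $B_1-B_3=B_2-B_1=U-V$, which equals $2\varphi(1)-\varphi'(1)$ up to the error in (iii). To this accuracy, the five corrections agree if and only if $\varphi'(1)=2\varphi(1)$. Shibata's theorem corresponds to a quadratic $\varphi$, as Example 3 will show.

We next turn to the non-bootstrap counterpart. From $U^\circ+V^\circ=\mathrm E_*\sum_i(W_i-1)\log f(y_i,\theta^*)$ we get
$$B_1^\circ=k\,\mathrm E_*\Big\{\frac1{n-k}\sum_{i\notin S}\log f(y_i,\theta^*)-\frac1k\sum_{i\in S}\log f(y_i,\theta^*)\Big\}.\tag{2.6}$$
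This is a cross-validation correction with training size $k$.

**Theorem 2**

Suppose that Assumption 1 holds, that $m\ge n/4$, and that $k=nm/(n+m)$ is an integer. Then for $0<\delta\le c$ and $j=1,\dots,5$,
$$|B_j-B_j^\circ|\le C\delta|B_1^\circ|+C\frac mnR_\delta.\tag{2.7}$$
If the observations are i.i.d. and Assumption 1 holds almost surely, then $\mathrm EB_1^\circ=-b(k)$ and
$$|\mathrm EB_1+b(k)|\le C\delta\,b(k)+C\frac mn\,\mathrm ER_\delta.\tag{2.8}$$

**Proof**

Both schemes have $s^2=n/m$. For small $\delta$, Theorem 1(iii) implies $\psi(s)\le2(U^\circ+V^\circ)+CR_\delta$. Apply (iii) to both schemes, subtract, and divide by $s^2$. This proves (2.7).

In (2.6), given $S$, the estimate $\theta^*$ is fitted to $k$ i.i.d. observations and is independent of the others. Hence $\mathrm EB_1^\circ=-b(k)$. Since $B_1^\circ\le0$, taking expectations in (2.7) gives (2.8). ∎

Inequality (1.3) follows from (2.2) and (2.7). As an application, consider trees with at most $l$ leaves and coordinate splits on $q$ covariates. Let the leaf densities come from a fixed finite family with bounded log ratios. Then $D=O(1)$ and $H=O(l\log(nq))$, whatever the true distribution is.

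**Example 1**

Some restriction on the size of the model is necessary. Let $n=2p$, and model the $j$th pair of observations as $N(\theta_j,1)$ with $\theta_j=\pm1$. Suppose that each observed pair is $(1/2,-1/2)$. Every $\theta$ then maximizes the likelihood, so $V=0$ and $U=p\,\mathrm E_*(W_1-W_2)_+$.

For half samples, $U/p\to1/2$. For the bootstrap with $m=n$, $U/p\to\mathrm E(N_1-N_2)_+=0.523\ldots$, where $N_1,N_2$ are independent Poisson variables of mean one. Thus $|B_1-B_1^\circ|$ has the same order as $|B_1^\circ|$ and as $H=p\log2$.

We now compute the bias of each correction. For i.i.d. observations, define the expected log likelihood ratio
$$\mu(k)=\mathrm E\max_\theta\sum_{i\le k}\log f(y_i,\theta)-k\sup_\theta\mathrm E\log f(y_1,\theta).$$
In the next theorem the model and $G$ may depend on $n$. They are held fixed when the argument of $\mu$ or $b$ varies.

**Theorem 3**

Let the observations be i.i.d., with $0<\mu(n)<\infty$. Suppose that, for some $\alpha<1$,
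$$\mu(\lfloor xn\rfloor)/\mu(n)\to x^\alpha\qquad(0<x\le2).$$
Suppose also that, for samples of sizes $n$ and $2n$, Assumption 1 holds almost surely and $\mathrm E\Delta(\epsilon)=o(\mu(n))$ for each fixed $\epsilon>0$.

Then $b(n)\sim2(1-\alpha)\mu(n)$. If $n/m\to s^2\in(0,4)$ and $n/k\to1+s^2$, then
$$\mathrm E|B_j-B_j^\circ|=o(b(n)),\qquad-\mathrm EB_j/b(n)\to\rho_j,$$
where
$$\rho_1=(1+s^2)^{-\alpha},\qquad\rho_3=\rho_5=\frac{(1+s^2)^{1-\alpha}-1}{(1-\alpha)s^2},\qquad\rho_2=\rho_4=2\rho_1-\rho_3.$$
For $m=n$, the five limits coincide if and only if $\alpha=0$. Each of them equals one if and only if $\alpha=0$.

**Proof**

For subsampling we have exactly $\mathrm EU^\circ=(n/k)\mu(k)-\mu(n)$. Taking $k=\lfloor n/(1+\sigma^2)\rfloor$ with $0<\sigma<2$, we get
$$\mathrm EU^\circ/\mu(n)\to\gamma(\sigma):=(1+\sigma^2)^{1-\alpha}-1.$$
Apply Theorem 1(i) at noise levels slightly above and below $\sigma$, with $\epsilon$ small. Monotonicity of $\varphi$ and continuity of $\gamma$ give $\mathrm E\varphi(\sigma)/\mu(n)\to\gamma(\sigma)$ on $(0,2)$. These functions are convex and their limit is smooth. Their right derivatives therefore converge locally uniformly, so $\mathrm E\psi(\sigma)/\mu(n)\to\sigma\gamma'(\sigma)$.

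Now use Theorem 1(i) and (ii) with $\epsilon=\eta^2$. For large $n$, both $U$ and $U^\circ$ lie between two random variables whose expectations, divided by $\mu(n)$, have limits tending to $\gamma(s)$ as $\eta\to0$. The same holds for $U+V$ and $U^\circ+V^\circ$, with $s\gamma'(s)$ in place of $\gamma(s)$. Consequently $\mathrm E|B_j-B_j^\circ|=o(\mu(n))$, and
$$-\frac{\mathrm EB_1}{\mu(n)}\to\frac{\gamma'(s)}s=2(1-\alpha)(1+s^2)^{-\alpha},\qquad-\frac{\mathrm EB_3}{\mu(n)}\to\frac{2\gamma(s)}{s^2}.$$

Apply the same argument to half samples of $2n$ observations, for which $\mathrm EB_1^\circ=-b(n)$. It gives
$$b(n)\sim2(1-\alpha)2^{-\alpha}\mu(2n)\sim2(1-\alpha)\mu(n).$$
The formulas for $\rho_j$ follow.

At $s=1$, the equation $\rho_1=\rho_3$ reduces to $2^\alpha=1+\alpha$. The equations $\rho_1=1$, $\rho_2=1$ and $\rho_3=1$ reduce to $\alpha=0$, $\alpha(2^{1-\alpha}-1)=0$ and $2^{1-\alpha}=2-\alpha$. In each case zero is the only root below one. ∎

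All the $\rho_j$ tend to one as $s\to0$. The bias is thus removed by resamples much larger than the original sample, in the spirit of the little bootstrap of Breiman (1992).

**Example 2**

Consider one CART split. Let $y=(x,z)$, where $x$ is uniform on $[-1,1]$, $z=\pm1$ and $\mathrm E(z\mid x)=x$. For $\theta\in[-1,1]$, let $f(z\mid x,\theta)$ be proportional to $e^{z/2}$ if $x\ge\theta$ and to $e^{-z/2}$ otherwise. We may take $D=1$ and $H=L=\log(n+1)$. Then $\Delta(\epsilon)\le C\epsilon^{-1}\log n$ for $\epsilon\le1$.

The log likelihood ratio of one observation against $\theta=0$ is $-z1\{0\le x<\theta\}$ for $\theta\ge0$, and $z1\{\theta\le x<0\}$ for $\theta<0$. Its mean is $-\theta^2/4$. Write its sum over the sample as $Z(\theta)-n\theta^2/4$. By the functional central limit theorem, as in Kim and Pollard (1990), $n^{-1/3}Z(tn^{-1/3})$ converges weakly on compact sets to $\mathbb B(t)/\sqrt2$, where $\mathbb B$ is two-sided Brownian motion.

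The maximal inequality for VC classes (van der Vaart and Wellner (1996), Theorem 2.14.1), with envelope $1\{|x|\le r\}$, gives $\mathrm E\sup_{|\theta|\le r}Z(\theta)^2\le Cnr$. Apply Chebyshev's inequality at the radii $r=2^j\sqrt\lambda\,n^{-1/3}$, $j\ge0$. Outside an event of probability $C\lambda^{-3/2}$, the maximum is attained in $|\theta|\le\sqrt\lambda\,n^{-1/3}$ and is at most $\lambda n^{1/3}$. This gives localization and uniform integrability, so
$$n^{-1/3}\mu(n)\to\mathrm E\sup_t\{\mathbb B(t)/\sqrt2-t^2/4\}\in(0,\infty).$$

Theorem 3 applies with $\alpha=1/3$. For $m=n$,
$$\rho_1=2^{-1/3}\approx0.794,\qquad\rho_2=\rho_4\approx0.706,\qquad\rho_3=\rho_5\approx0.881.$$
All five corrections are too small in size, and their means differ by order $n^{1/3}$. On the other hand, (2.8) gives $\mathrm EB_1\sim-b(n)$ whenever $m/n\to\infty$, $m=o(n^{4/3}/\log^3n)$ and $nm/(n+m)$ is an integer.

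The bound (2.2) is useful when the bias is large compared with $H$. When the bias is bounded or of the order of the dimension, we use the truncation in (2.1).

**Assumption 2**

The observations are i.i.d., and $\bar\theta$ maximizes $\mathrm E\log f(y_1,\theta)$. Put $h_\theta=\log\{f(\cdot,\theta)/f(\cdot,\bar\theta)\}$ and $K(\theta)=-\mathrm Eh_\theta(y_1)$. There are nonrandom numbers $\log n\le L\le H\le n$ and $\kappa>0$ with the following properties.

(i) $|h_\theta|\le e^L/2$, and at most $e^H-1$ of these functions approximate all of them within $n^{-2}$ in supremum norm.

(ii) $\mathrm E\exp\{h_\theta(y_1)^2/(\kappa K(\theta))\}\le2$ if $K(\theta)>0$, and $h_\theta(y_1)=0$ almost surely if $K(\theta)=0$.

This implies Assumption 1. It does not require $\bar\theta$ to be unique or interior, and it involves no derivatives.

**Lemma 4**

Under Assumption 2, for $0<\epsilon\le1$,
$$\Delta(\epsilon)\le\frac{CL^2H^{3/2}}{\epsilon^2\sqrt n}$$
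with probability at least $1-Cn^{-4}$, and $\mathrm E\Delta(\epsilon)$ has the same bound. Here $C$ depends only on $\kappa$.

**Proof**

Put $\tilde K(\theta)=K(\theta)+H/n$ and $\mathbf h_\theta=(h_\theta(y_i))_{i\le n}$. Outside an event of probability $Ce^{-4H}$, every $\theta$ satisfies
$$\Big|\sum_ih_\theta(y_i)+nK\Big|\le C\sqrt{nH\tilde K},\qquad\|\mathbf h_\theta\|^2\le Cn\tilde K,\qquad\big\|\big(|\mathbf h_\theta|-C\sqrt{L\tilde K}\big)_+\big\|^2\le CH\tilde K.$$
To see this, fix $\theta$ and put $\sigma^2=\kappa K(\theta)$. The first inequality is the sub-Gaussian tail bound. The others follow from Markov's inequality for products, since
$$\mathrm Ee^{h_\theta^2/\sigma^2}\le2,\qquad\mathrm E\exp\{(|h_\theta|-\sigma\sqrt{\log n})_+^2/\sigma^2\}\le1+2/n.$$
Each fails with probability at most $Ce^{-5H}$. Take a union bound over the approximating functions. The approximation error is absorbed because $\tilde K\ge1/n$.

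Since $\sum_ih_{\hat\theta}(y_i)\ge0$, the first inequality gives $\tilde K(\hat\theta)\le CH/n$. It also gives $d(\theta)\ge n\tilde K(\theta)/2$ when $\tilde K(\theta)\ge CH/n$.

Let $\tau=C_1L\epsilon^{-1}\sqrt{H/n}$ with $C_1$ large, and let $D=2C\sqrt L\,\tau$. Recall that $a(\theta)=\mathbf h_\theta-\mathbf h_{\hat\theta}$. If $\tilde K(\theta)\ge\tau^2$, the second inequality gives $L\sqrt H\|a(\theta)\|\le\epsilon d(\theta)$. Otherwise the third gives $\|(|a(\theta)|-D)_+\|\le C\sqrt H\,\tau$. Hence $\Delta(\epsilon)\le L/n+CLH\tau/\epsilon$, which is the claimed bound.

On the exceptional event, (2.2) with $D=e^L$ contributes at most $CH/(\epsilon n^3)$ to the expectation. ∎

For a fixed model with fixed $\kappa$ and $H=O(\log n)$, take $m=n$ even and $\delta=n^{-1/12}$ in (2.7). The Borel-Cantelli lemma gives
$$B_j-B_j^\circ=o(1+|B_1^\circ|)\quad\text{a.s.}$$
Thus almost sure equivalence with a non-bootstrap criterion survives the loss of smoothness and identifiability.

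**Example 3**

We recover the TIC constant in growing dimension. Constants here may depend on the hypotheses, but not on $n$ or $p$. Let $\bar\theta=0$, and let $\Theta\subset\mathbb R^p$ lie between two centered balls of fixed positive radii. Suppose that Assumption 2 holds with fixed $\kappa$, $L=O(\log n)$ and $H=O(p\log n)$. Suppose also that, for a centered score vector $u=u(y)$,
$$K(\theta)\ge c\|\theta\|^2,\qquad|K(\theta)-\tfrac12\|\theta\|^2|\le C\|\theta\|^3,\qquad\mathrm E(h_\theta-\theta\cdot u)^2\le C\|\theta\|^3,$$
and that $\mathrm E\exp\{c(v\cdot u)^2\}\le2$ for all unit vectors $v$. In these coordinates $J$ is the identity, so $Q=\mathrm E\|u\|^2\le Cp$. We claim that, for $m=n$,
$$\mathrm E|B_j+Q|=o(p)\quad\text{if }p\log^7n=o(n).\tag{2.9}$$

Fix $s\ge0$. Put $W=1+s\tilde g$, $Z=\sum_iW_iu(y_i)$ and $w_\theta=h_\theta+K(\theta)-\theta\cdot u$. Then
$$\sum_iW_ih_\theta(y_i)=\theta\cdot Z-nK(\theta)+\sum_iW_iw_\theta(y_i).$$
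The variable $w_\theta$ is centered, has variance $O(\|\theta\|^3)$, and is sub-Gaussian on the scale $\|\theta\|$. By the Cauchy-Schwarz inequality, $\mathrm Ew_\theta^2e^{|w_\theta|/\|\theta\|}\le C\|\theta\|^{5/2}$. Given $W$, Bernstein's inequality bounds the last sum in absolute value by
$$C\big(\|W\|\,\|\theta\|^{5/4}\sqrt x+\max_i|W_i|\,\|\theta\|\,x\big)$$
with probability at least $1-2e^{-x}$.

Choose a set of log cardinality $O(p\log n)$ which approximates both $h_\theta$ and $\theta$ within $O(n^{-2})$. A union bound over this set and Young's inequality give, for small fixed $\epsilon$,
$$\mathrm E\sup_\theta\Big\{\Big|\sum_iW_iw_\theta(y_i)\Big|-\epsilon n\|\theta\|^2\Big\}\le C_\epsilon\Big\{\frac{(p\log n)^{4/3}}{n^{1/3}}+\frac{p^2\log^3n}n\Big\}=o(p).$$

If $\|Z\|\le\epsilon n$, only $\|\theta\|\le C\epsilon$ matters in the two suprema of $\theta\cdot Z-nK(\theta)\pm\epsilon n\|\theta\|^2$. Both then equal $(1+O(\epsilon))\|Z\|^2/(2n)$. In all cases they lie between $0$ and $C\|Z\|^2/n$. Since $\mathrm E\|Z\|^4\le Cn^2p^2$, the event $\|Z\|>\epsilon n$ contributes $O(p^2/(\epsilon^2n))$ in expectation. Letting $\epsilon\to0$ after $n\to\infty$, we obtain
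$$\mathrm E\Big|\sup_\theta\sum_iW_ih_\theta(y_i)-\frac{\|Z\|^2}{2n}\Big|=o(p).$$

Take $\mathrm E_*$ and subtract the case $s=0$. With $\bar u$ the sample mean of the scores, and with errors measured in $L^1$,
$$\varphi(s)=\frac{s^2}{2n}\sum_i\|u(y_i)-\bar u\|^2+o(p)=\frac{s^2Q}2+o(p).$$
The second equality uses $\mathrm E\|u\|^4\le Cp^2$. Bounding $\varphi'$ by secants gives $\psi(s)=s^2Q+o(p)$ in $L^1$. Lemma 4 gives $\mathrm E\Delta(\epsilon)=o(p)$. Theorem 1(i) and (ii), with $\epsilon=\eta^2$ and $\eta\to0$, now prove (2.9).

**Example 4**

Agreement in mean does not imply agreement on the data. We use the boundary model in which Andrews (2000) showed that the bootstrap distribution is inconsistent. Fit $N(\theta,1)$, $0\le\theta\le1$, to bounded i.i.d. observations with mean zero and variance one, and take $m=n$. Assumption 2 holds with $H=O(\log n)$, and $\mu(n)\to1/4$. By Lemma 4 and Theorem 3, $b(n)\to1/2$ and every $\mathrm EB_j\to-1/2$.

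Put $z=\sqrt n\,\bar y$. Direct maximization gives
$$\varphi(s)=\tfrac12\mathrm E_*(z+sg_1)_+^2-\tfrac12z_+^2+o_p(1).$$
Convexity and Theorem 1 yield
$$-B_1=\mathrm P_*(g_1\le z)+o_p(1),\qquad B_1-B_3=z\,\mathrm E_*(g_1-|z|)_++o_p(1).$$
Thus $-B_1$ is asymptotically uniform on $(0,1)$, and $B_1-B_3$ has a limit distribution with no mass at zero.

To conclude, the two equivalences of the regular theory have different ranges of validity. Each bootstrap correction agrees with its cross-validation counterpart in any model for which the error in Theorem 2 is negligible. Agreement of the five corrections with each other requires in addition $\varphi'(1)\approx2\varphi(1)$, and this can fail for one split point or one boundary constraint. We do not know the best power of $H$ in (1.3). We have not studied the variance of the corrections for large resamples. Shibata's question about the negative correlation between the criterion and its target is also left open here.

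## References

[1] D. W. K. Andrews (2000), Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space, *Econometrica*, 68, 399-405.

[2] S. Arlot (2009), Model selection by resampling penalization, *Electron. J. Statist.*, 3, 557-624.

[3] F. Bach (2010), Self-concordant analysis for logistic regression, *Electron. J. Statist.*, 4, 384-414.

[4] L. Breiman (1992), The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error, *J. Amer. Statist. Assoc.*, 87, 738-754.

[5] A. Buja and W. Stuetzle (2006), Observations on bagging, *Statistica Sinica*, 16, 323-351.

[6] J. Cavanaugh and R. Shumway (1997), A bootstrap variant of AIC for state-space model selection, *Statistica Sinica*, 7, 473-496.

[7] S. Chatterjee (2005), A simple invariance theorem, arXiv:math/0508213.

[8] V. Chernozhukov, D. Chetverikov and K. Kato (2016), Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings, *Stochastic Process. Appl.*, 126, 3632-3651.

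[9] B. Efron (1983), Estimating the error rate of a prediction rule: improvement on cross-validation, *J. Amer. Statist. Assoc.*, 78, 316-331.

[10] Y. Huang (2026), Cross-audit projection for model risk prediction, arXiv:2607.02328.

[11] M. Ishiguro, Y. Sakamoto and G. Kitagawa (1997), Bootstrapping log likelihood and EIC, an extension of AIC, *Ann. Inst. Statist. Math.*, 49, 411-434.

[12] K. Joag-Dev and F. Proschan (1983), Negative association of random variables with applications, *Ann. Statist.*, 11, 286-295.

[13] J. Kim and D. Pollard (1990), Cube root asymptotics, *Ann. Statist.*, 18, 191-219.

[14] S. Konishi and G. Kitagawa (1996), Generalised information criteria in model selection, *Biometrika*, 83, 875-890.

[15] M. Lerasle (2012), Optimal model selection in density estimation, *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 884-908.

[16] S. Park and E. R. Lee (2026), Single-fit inference for the realized prediction error of a logistic model with many predictors, arXiv:2611.25395.

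[17] R. Shibata (1995), Bootstrap estimate of Kullback-Leibler information for model selection, Technical Report 424, Department of Statistics, University of California, Berkeley.

[18] R. Shibata (1997), Bootstrap estimate of Kullback-Leibler information for model selection, *Statistica Sinica*, 7, 375-394.

[19] V. Spokoiny and M. Zhilova (2015), Bootstrap confidence sets under model misspecification, *Ann. Statist.*, 43, 2653-2675.

[20] A. van der Vaart and J. Wellner (1996), *Weak Convergence and Empirical Processes*, Springer, New York.
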